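\documentclass{llncs}
\usepackage{amsmath,amssymb}
\usepackage{enumerate}
\newcommand{\bfe}[1]{\textbf{\emph{#1}}}
\newcommand{\step}[1]{\medskip\noindent\emph{#1}}

\begin{document}

\title{Self-Stabilization by Incentives Alone}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Apt and Shoja expressed Dijkstra's self-stabilization as a property of the
improvement paths of a strategic game. For more than three players their
solutions rely on a scheduler that dictates which better response a player
takes. We determine the networks on which the payoffs alone suffice. A
directed graph with $n\geq 2$ nodes carries a finite game that admits
self-stabilization if and only if it is strongly connected and is not a
directed ring with four or more nodes. It carries such a game with unique
best responses if and only if it is strongly connected and has a two-way link
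or exactly three nodes. In both cases $\mathcal{O}(\log n)$ bits per player
and polynomially many steps suffice. In the first case some graphs require
$\Omega(\log n)$ bits.
\end{abstract}

\section{Introduction}

Dijkstra asked in \cite{Dij74} how machines that see only their neighbours
can recover from an arbitrary initial state. Eventually exactly one machine
should be able to move at any time, and each machine should keep getting its
turn. His first solution used a directed ring. Solutions for all strongly
connected networks followed in \cite{Tch81} and \cite{AHOP95}.

In these solutions the machines obey their programs. Apt and Shoja
\cite{AS18} replaced the machines by players who move whenever they can
increase their payoff. A selfish player may take \emph{any} better response,
so to recover Dijkstra's programs they added a scheduler that chooses the
response for him. They showed that for more than three players their game on
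the directed ring fails without a scheduler, and that a natural attempt to
build the scheduler into the payoffs fails as well.

This raises the question whether self-stabilization can be achieved by
incentives alone. The difficulty is that the best responses of a player do
not depend on his own strategy. So no payoff function expresses the
instruction `increment your counter', on which Dijkstra's solution rests.

We answer the question for every network. Let $G$ be a directed graph with
$n\geq2$ nodes. All games are finite and the players move one at a time, in
an arbitrary order.

\begin{description}
\item[Arbitrary games (Theorem \ref{thm:main}).] Some game on $G$ admits
self-stabilization if and only if $G$ is strongly connected and is not a
directed ring with $n\geq4$.

\item[Unique best responses (Theorem \ref{thm:unique}).] Some game on $G$
with unique best responses admits self-stabilization if and only if $G$ is
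strongly connected and has a two-way link or exactly three nodes.
\end{description}

Thus the networks of Dijkstra's first solution are the only strongly
connected ones that need a scheduler, and one additional edge removes this
need. Further, if there are at least four players and no two-way link, then
self-stabilization is possible only if some player is at times indifferent
between two best responses. Our games use $\mathcal{O}(\log n)$ bits per
player and stabilize in polynomially many steps. On some networks
$\Omega(\log n)$ bits are necessary (Theorem \ref{thm:lower}).

Earlier work and the ideas we borrow from it are discussed in the final
section. The word `scheduler' is used here as in \cite{AS18}. It refers to
the choice of the strategy, not to the choice of the player who moves. The
latter is always left to an adversary.

\section{Preliminaries}

In a \bfe{game} each of $n\geq2$ players $i$ has a finite non-empty set $S_i$
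of \bfe{strategies} and a real-valued \bfe{payoff function} $p_i$ on the set
$S_1\times\dots\times S_n$ of \bfe{joint strategies}. A \bfe{best response}
of a player is a strategy that maximizes his payoff, given the strategies of
the others. The game has \bfe{unique best responses} if there is always just
one. A player is \bfe{happy} if he holds a best response and \bfe{unhappy}
otherwise. In a \bfe{Nash equilibrium} all players are happy.

In a \bfe{step} one player \bfe{moves} to a \bfe{better response}, that is,
to any strategy that strictly increases his payoff. An \bfe{improvement path}
is a maximal sequence of steps, starting anywhere. We refer to its positions
as \bfe{moments} and to its segments as \bfe{periods}.

Graphs are directed and have no loops or parallel edges. If $j\to i$ is an
edge, then $j$ is a \bfe{neighbour} of $i$. Edges $i\to j$ and $j\to i$ form
a \bfe{two-way link}. A \bfe{game on $G$} is a game whose players are the
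nodes of $G$ and in which the payoff of a player depends only on his own
strategy and those of his neighbours. So a game on a spanning subgraph of $G$
is also a game on $G$.

The following notions are from \cite{AS18}.

\begin{definition}\label{def:ss}
A joint strategy is \textbf{legitimate} if exactly one player is unhappy in
it. A game \textbf{admits self-stabilization} (\textbf{in $k$ steps}) if in
every improvement path each player moves infinitely often, and from some
moment on (after $k$ steps) all joint strategies are legitimate.
\end{definition}

The definition allows a legitimate joint strategy to be followed by an
illegitimate one before this moment. This is excluded by a separate property,
called stability in \cite{AS18}, which we do not require.

\begin{note}\label{not:sc}
If a game on $G$ admits self-stabilization, then it has no Nash equilibrium
and $G$ is strongly connected.
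\end{note}
\begin{proof}
A Nash equilibrium forms an improvement path in which nobody moves. Next,
take a suffix of an improvement path in which all joint strategies are
legitimate. If a move of $i$ is directly followed by a move of $j\neq i$,
then the former made $j$ unhappy, so $i\to j$ is an edge. Hence the movers
trace a walk in $G$ that visits every node infinitely often. \qed
\end{proof}

\section{The directed ring}\label{sec:ring}

Consider the ring $1\to2\to\dots\to n\to1$. For $n\leq3$ a solution was given
in \cite{AS18}. Each player has two strategies, player 1 wants to differ from
his neighbour, and the others want to agree with theirs. Best responses are
unique and the number of unhappy players is odd. So after at most one step it
equals one, and from then on the players move in cyclic order.

For larger rings no choice of the payoffs works. The reason is that every
game on a ring without a Nash equilibrium contains a game of the form
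considered and rejected at the end of Section 3 of \cite{AS18}.

\begin{theorem}\label{thm:ring}
No game on a directed ring with $n\geq4$ nodes admits self-stabilization.
\end{theorem}
\begin{proof}
Form a graph on the pairs $(i,a)$ with $a\in S_i$. Draw an edge
$(i,a)\to(j,b)$ if $i\to j$ is an edge of the ring and $b$ is a best response
of $j$ to $a$. Every node has an outgoing edge, so there is a cycle. Take a
shortest one. It has length $qn$ for some $q\geq1$, and there are no further
edges between its nodes, since such an edge would close a shorter cycle. If
$q=1$, then the cycle is a Nash equilibrium and we are done.

Let $q\geq2$. Traverse the cycle starting with player 1 and name the
strategies of each player $0,\dots,q-1$ in the order of their appearance. For
a joint strategy $s$ formed from these strategies put, modulo $q$,
\[
\delta_1=s_n+1-s_1,\qquad \delta_i=s_{i-1}-s_i\quad\text{for }i>1.
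\]
By the choice of the cycle player $i$ is unhappy iff $\delta_i\neq0$. He can
then move to a best response that sets $\delta_i$ to $0$ and adds its former
value to the entry of the next player.

Start in $(0,1,0,\dots,0)$, where $\delta=(1,-1,1,0,\dots,0)$. As $n\geq4$,
some unhappy player is followed by a happy one. After his move again exactly
three players are unhappy. Repeating this we get an improvement path with no
legitimate joint strategy. \qed
\end{proof}

\section{A solution for a ring with one chord}\label{sec:chord}

Fix $m,l\geq1$ and consider the ring
\[
c_0\to c_1\to\dots\to c_m\to d_1\to\dots\to d_l\to c_0
\]
together with the chord $c_m\to c_0$. We call $c_0$ the \bfe{root},
$c_0,\dots,c_m$ the \bfe{main line}, and $d_1,\dots,d_l$ the \bfe{side line}.
The current strategies of $c_m$, $d_l$ and the root are denoted by $x$, $y$
and $z$, respectively. So the root sees $x$ and $y$.

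Let $N=m+l+1$, $h=l+1$ and $K\geq4N^2$. The strategies are \bfe{colours}
$1,\dots,K$, added modulo $K$. They are of three kinds:
\begin{itemize}
\item the \bfe{flush} colours $1,\dots,h$,
\item the \bfe{test} colours $h+1,\dots,2h$,
\item the \bfe{ordinary} colours $2h+1,\dots,K$.
\end{itemize}
Flush and test colours are called \bfe{special}. The players of the main line
may use all colours, and those of the side line all but the test colours.

In the game $\mathcal{C}$ a player gets the payoff 1 if he \bfe{approves} his
colour and 0 otherwise. The approved colours are as follows.
\begin{itemize}
\item A player other than the root and $d_1$ approves only the colour of his
neighbour.
\item Player $d_1$ approves all his colours if $x$ is a test colour, and only
$x$ otherwise.
\item The root approves
\[
\begin{cases}
\text{only }x+1 & \text{if $x$ is not a test colour and } y=x,\\
\text{all colours} & \text{if $x$ is not a test colour and } y\neq x,\\
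\text{only }x+1 & \text{if $x$ is a test colour and $y$ is a flush colour},\\
x+1\text{ and }y+1 & \text{if $x$ is a test colour and $y$ is ordinary}.
\end{cases}
\]
\end{itemize}
In particular the root always approves $x+1$.

Informally, colours circulate and the root increments them. Test colours take
the chord, so the side line remembers an earlier colour $y$. If the root has
just answered an ordinary $y$, then by the last clause he has no reason to
answer a test colour, and that colour is lost. The flush colours prevent
other colours from hiding on the side line during the test.

The intended behaviour consists of rounds. In \bfe{round $a$} the colour $a$
is adopted successively by $c_0,\dots,c_m$ and then, unless it is a test
colour, by $d_1,\dots,d_l$.

\begin{note}\label{not:regular}
If all players hold the same ordinary colour $b$, then the only improvement
path consists of the rounds $b+1,b+2,\dots$, and all its joint strategies are
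legitimate.
\end{note}
\begin{proof}
After the root adopts $a$, both he and $d_1$ are happy until $x$ becomes $a$.
If $a$ is a test colour, then $d_1$ remains happy and $y=h$, so the root now
approves only $a+1$. Otherwise the root approves all colours until $a$
reaches $d_l$, and then only $a+1$. \qed
\end{proof}

We call such a path \bfe{regular}.

\begin{note}\label{not:live}
The game $\mathcal{C}$ has no Nash equilibrium. In a period with $R$ moves of
the root each player moves at most $R+N$ times. Hence the root moves
infinitely often in every improvement path.
\end{note}
\begin{proof}
In a Nash equilibrium $z=x$. If $x$ is not a test colour, then $y=x$ and the
root is unhappy. If it is, then he is unhappy as well, since the successor of
an ordinary colour is not a test colour. Next, a player other than the root
has a single neighbour, who has to move between any two of his moves. \qed
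\end{proof}

To show that every improvement path becomes regular we count the colours
that wait to be taken over. A player \bfe{holds a message} in the following
cases:
\begin{itemize}
\item $c_i$ with $i<m$: his colour differs from that of $c_{i+1}$,
\item $c_m$: either $x$ is ordinary and differs from the colour of $d_1$, or
$x$ is special and $z\neq x+1$,
\item $d_j$ with $j<l$: his colour is ordinary and differs from that of
$d_{j+1}$,
\item $d_l$: $y$ is ordinary and $z\neq y+1$.
\end{itemize}
The colour of a message is the colour of its holder.

\begin{lemma}\label{lem:count}
There is always at least one message, and no step increases the number of
messages.
\end{lemma}
\begin{proof}
Suppose that there is no message. Then $z=x$. Since $c_m$ holds no message,
$x$ is ordinary and is the colour of $d_1$, hence of the whole side line. But
then $d_l$ holds a message.

If a player of the side line moves to a flush colour, then he holds no
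message afterwards and nobody else is affected. We check that in every other
step some neighbour of the mover, the \emph{source}, loses his message, and
that only the mover can acquire one. If the mover is not the root, then the
source is his only neighbour. For the root there are three cases.
\begin{itemize}
\item $x$ is ordinary. Then $y=x$ and the source is $d_l$. Whether $c_m$
holds a message does not depend on $z$.
\item $x$ is special and $y$ is a flush colour. Then the source is $c_m$, and
$d_l$ holds no message before or after the step.
\item $x$ is a test colour and $y$ is ordinary. As the root is unhappy, both
$c_m$ and $d_l$ hold a message. The source is $c_m$ if he moves to $x+1$ and
$d_l$ if he moves to $y+1$. \qed
\end{itemize}
\end{proof}

Call a period \bfe{lossless} if the number of messages is constant in it. In
such a period the mover never holds a message before his move, and he
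acquires one iff the step has a source. We then say that the message travels
from the source to the mover. So we can follow individual messages. They
cannot overtake each other on either line. From $c_m$ a special message
travels directly to the root, while an ordinary one takes the side line.

A message \bfe{passes} when it travels to the root. This increments its
colour, and no other step changes it. The passes are exactly the moves of the
root. We shall use two consequences, valid for messages $A\neq B$ in a
lossless period.
\begin{enumerate}[(P1)]
\item Suppose that just after a pass of $A$ either $B$ is special or both are
ordinary. Then $A$ does not pass again before $B$ passes.
\item Suppose that a period ends with a pass of $B$ and that $B$ is special
until then. Then $A$ passes in it at most as often as $B$.
\end{enumerate}
Indeed, in (P1) the message $A$ would have to overtake $B$, and (P2) follows
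from (P1).

\begin{note}\label{not:flush}
Suppose that $y$ changes at least $l$ times in a lossless period.
\begin{enumerate}[(i)]
\item No message stays on the side line during the whole period.
\item Suppose that in this period $d_1$ does not adopt the final value of
$y$, except possibly in his last move. Then at the end the whole side line
holds this value.
\end{enumerate}
\end{note}
\begin{proof}
At the start give $d_j$ the \emph{date} $-j$. In his $i$th move $d_1$ gets
the date $i$, and the other players of the side line copy the date together
with the colour. The dates do not increase along the side line and equal
dates come with equal colours. So each move raises the date of the mover.
After $l$ moves of $d_l$ his date is positive, and hence all dates are. A
message keeps its date on the side line, which gives $(i)$. In $(ii)$ the
final date of $d_l$ must be that of the last move of $d_1$, so all dates are
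equal. \qed
\end{proof}

The main step of the argument is the following.

\begin{lemma}\label{lem:loss}
If a lossless period with $k$ messages contains $4kK$ passes, then $k=1$.
\end{lemma}
\begin{proof}
\emph{Part 1: choosing a moment.}

We first show that during any $kK$ consecutive passes there is a moment at
which all messages are ordinary. Suppose otherwise. By (P1), among any $k$
consecutive passes one is then made by a special message, which gives at
least $K$ such passes. But a message that passes $p$ times does so at most
$2h(p/K+1)$ times with a special colour. The sum of these bounds is $4hk<K$,
a contradiction.

Now split the period into four quarters with $kK$ passes each. In the first
and in the third quarter there is a moment at which all messages are
ordinary. In the second one some message passes $K$ times, so at some moment
it is special. Let $t$ be the first later moment at which all messages are
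ordinary. The step leading to $t$ is a pass of a message $B$ with the colour
$2h$. So at $t$ we have $x=2h$ and $z=2h+1$.

As $B$ was ordinary in the first quarter, its preceding passes with the
colours $1,\dots,2h$ all lie in the period. So does its next pass. Indeed,
some message passes $K$ times in the last quarter, and if it is not $B$, then
(P1) applies.

\step{Part 2: $B$ is the only message.}

Call a maximal period in which $x$ is constant a \emph{phase}. A new phase
starts exactly when a message arrives at $c_m$.

\step{Claim 1.} At $t$ all messages are on the main line.

\step{Proof.} Suppose that only $j<k$ of them are. None is at $c_m$, which
$B$ has just left. The root does not move again in the current phase, since
$z=x+1$. The next $j$ phases are started by these $j$ messages, the last one
by $B$. In each of them $x$ is ordinary, so the root can move only to $x+1$,
and hence at most once. By (P1) the other $k-1$ messages pass before $B$
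does. So the next pass of $B$ comes after the end of its phase, and in
between $B$ is on the side line.

When $B$ passes we have $y=2h+1$, so $x$ equals $2h+1$ or is a test colour.
Let $A$ be the message that started the phase of this pass. It was ordinary
at $t$, and it has passed since then because it arrived at $c_m$ after $B$.
To reach its present colour it must have passed with each of the colours
$1,\dots,h$. These passes took place after the phase of $B$, and at them $y$
was equal to $1,\dots,h$, respectively. So $y$ changed at least $h-1=l$ times
while $B$ was on the side line. This contradicts Note \ref{not:flush}$(i)$.

\step{Claim 2.} At $t$ the colour of $d_1$ is not ordinary.

\step{Proof.} Otherwise by Claim 1 the whole side line holds this colour and
$z=y+1$. Then $y=2h$, which is not ordinary.

\medskip
Let $t_1$ and $t_h$ be the moments just after the last passes of $B$ before
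$t$ with the colours $1$ and $h$, respectively.

\step{Claim 3.} At $t_h$ the only message on the main line is $B$.

\step{Proof.} By (P2) no message passes more than $h$ times between $t_h$ and
$t$. A message with a flush colour needs at least $h+1$ passes to become
ordinary. So no message has a flush colour between $t_h$ and $t$.

Suppose that an ordinary message arrives at $c_m$ in this period. It travels
to $d_1$ before the last arrival of $B$ at $c_m$. From then on until $t$ the
colour of $d_1$ is ordinary, contrary to Claim 2. So all messages that arrive
at $c_m$ between $t_h$ and $t$ have test colours.

Suppose now that at $t_h$ there are other messages on the main line, and let
$A$ be the one closest to the root. It is not at $c_m$. By the above it never
enters the side line before $t$, so it arrives at $c_m$ once before each of
the $h$ arrivals of $B$. It does so with $h$ consecutive colours, all of them
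test colours. Hence at $t_h$ its colour is $h+1$. As there is no message
between $B$ and $A$, this is also the colour of $c_1$. But $z=h+1$ as well,
so the root does not hold a message at $t_h$, a contradiction.

\step{Claim 4.} At $t_h$ there is no message on the side line.

\step{Proof.} By Claim 3 all messages other than $B$ are ordinary at $t_h$.
By (P2) they pass at most $h-1$ times between $t_1$ and $t_h$, so none of
them has a flush colour in this period. Hence in this period $x=h$ holds only
in the last phase, and $d_1$ can adopt $h$ only in his last move. Further,
$y$ takes the values $1,\dots,h$ and ends with $h$. By Note
\ref{not:flush}$(ii)$ the whole side line holds the flush colour $h$ at
$t_h$.

\medskip
Claims 3 and 4 give $k=1$. \qed
\end{proof}

\begin{theorem}\label{thm:chord}
Every improvement path of $\mathcal{C}$ becomes regular after a prefix with
at most $4N^2K$ moves of the root. In particular, for $K=4N^2$ the game
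$\mathcal{C}$ admits self-stabilization in $\mathcal{O}(N^5)$ steps.
\end{theorem}
\begin{proof}
Initially there are at most $N$ messages, and the root moves infinitely
often. By Lemmas \ref{lem:count} and \ref{lem:loss}, after at most
$4NK(N-1)$ of his moves exactly one message is left, and the rest of the path
is lossless. Within $K$ further passes this message gets an ordinary colour
$b$, and it then travels to $d_l$. Each player adopts $b$ when the message
reaches him and keeps it at least until the next pass. So all players come to
hold $b$ and Note \ref{not:regular} applies. The bound on the number of steps
follows from Note \ref{not:live}. \qed
\end{proof}

Next we show that the number of strategies has to grow polynomially.

\begin{theorem}\label{thm:lower}
Consider the above graph with $l=1$ and $n=m+2$ nodes. If a game on it admits
self-stabilization, then $|S_{c_0}|\cdot|S_{d_1}|\geq n-2$.
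\end{theorem}
\begin{proof}
Fix for each player a function that selects a best response to the strategies
of his neighbours, and follow an improvement path that uses these functions.
Once all joint strategies are legitimate, the players move in the order
$c_0,\dots,c_m$, then possibly $d_1$, then $c_0$ again.

Let $z_t$ and $e_t$ be the strategies of $c_0$ and $d_1$ after the $t$th move
of $c_0$. Player $c_i$ then adopts $F_i(z_t)$ for some fixed function $F_i$,
where $F_0$ is the identity. So $(z_t,e_t)$ determines $(z_{t+1},e_{t+1})$,
and these pairs eventually repeat every $P\leq|S_{c_0}|\cdot|S_{d_1}|$ terms.
Index the repeating part by all integers. For all $t$:
\begin{enumerate}[(a)]
\item for $i\geq1$, $F_i(z_t)$ is a best response of $c_i$ to $F_{i-1}(z_t)$,
while $F_i(z_{t-1})$ is not;
\item if $c_0,d_1,c_m$ hold $z_t,e_t,F_m(z_t)$, then one or two steps by
$d_1$ and $c_0$ lead to $z_{t+1},e_{t+1}$.
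\end{enumerate}
Suppose that $m>P$. Let $s^t$ be the joint strategy in which $d_1$ holds
$e_t$ and each $c_i$ holds $F_i(z_{t-\min(i,P+1)})$. By (a) the players
$c_1,\dots,c_{P+1}$ are unhappy, so $s^t$ is not legitimate. Also by (a), the
players $c_{P+1},\dots,c_m$ and then $c_P,\dots,c_1$ can move in this order,
each raising the index of $z$ in his strategy by one. Now $c_m$ holds
$F_m(z_{t-P})=F_m(z_t)$, so by (b) we can reach $s^{t+1}$. This yields an
improvement path with infinitely many illegitimate joint strategies. Hence
$m\leq P$. \qed
\end{proof}

\section{A solution for arbitrary networks}\label{sec:general}

We shall run $\mathcal{C}$ on a part of the network and let it pause from
time to time to visit the remaining nodes. From now on $K=16n^2$.

A strategy will be a tuple of values of \bfe{registers}. A register has a
\bfe{target} that is determined by the registers of the neighbours of its
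owner, and it is \bfe{stale} if it differs from its target. A \bfe{plain}
player gets the payoff 1 if none of his registers is stale and 0 otherwise.
So he has a unique best response, and each of his moves sets all his
registers to their targets.

We first describe the visits. Let $H$ be a strongly connected graph with at
least 2 and at most $n$ nodes, and let its node $u$ own a register $y$ that
holds a colour. Assign to each node $v\neq u$ a \bfe{block} $B_v$ of $2n$
consecutive colours from $\{2n+1,\dots,K-1\}$, so that any two blocks are
separated by a colour that lies in no block. Put $\hat a=a$ if $a$ lies in a
block and $\hat a=\bot$ otherwise.

Fix two spanning trees of $H$: an out-tree directed away from $u$ and an
in-tree directed towards $u$. Each node $p$ gets two \bfe{route registers},
$\alpha_p$ and $\beta_p$. The \bfe{route} of $v\neq u$ consists of
\begin{itemize}
\item the register $y$, followed by
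\item the registers $\alpha_p$ of the inner nodes of the out-tree path from
$u$ to $v$, followed by
\item the registers $\beta_p$ of all nodes of the in-tree path from $v$ to
$u$.
\end{itemize}
It contains fewer than $2n$ route registers and ends with $\beta_u$. A route
register can hold $\bot$ or a colour from any block $B_v$ such that it lies
on the route of $v$. It is \bfe{offered} the colour $a\in B_v$ if it lies on
the route of $v$ and its predecessor on this route holds $a$. Its target is
the largest colour it is offered, or $\bot$ if there is none.

\begin{lemma}\label{lem:route}
Suppose that route registers change only by being set to their targets.
\begin{enumerate}[(i)]
\item If no route register is stale, then $\beta_u=\hat y$. Suppose that $y$
then changes once, and not from one block to another. If neither of its two
values lies in a block, then no route register becomes stale. If one of them
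lies in $B_v$, then exactly the route registers on the route of $v$ become
stale, one at a time and in their order, and $\beta_u\neq\hat y$ until the
last of them is updated.
\item In a period with $Y$ changes of $y$ the route registers change
$\mathcal{O}(n^2(Y+n))$ times in total.
\item Suppose that $y$ takes in increasing order a sequence of colours that
includes $2n+1,\dots,K$, and that for each $a>2n$ there is a moment at which
$y=a$ and $\beta_u=\hat a$. Then at such a moment for $a=K$ all route
registers hold $\bot$.
\end{enumerate}
\end{lemma}
\begin{proof}
$(i)$ The dependencies between the route registers are acyclic. So there is
just one assignment without stale registers: those on the route of $v$ hold
$y$ if $y\in B_v$, and all others hold $\bot$. Further, a colour from $B_v$
is offered only along the route of $v$.

\smallskip\noindent
$(ii)$ Between two changes of a register one of its predecessors changes. A
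register $\alpha_p$ has at most one predecessor, so it changes at most $Y+n$
times. The predecessors of $\beta_p$ are the registers $\beta_{p'}$ of the
children $p'$ of $p$ in the in-tree, and at most one further register, which
is $y$ or an $\alpha$ register. By induction on the in-tree $\beta_p$ changes
at most $n(Y+n+1)$ times.

\smallskip\noindent
$(iii)$ Fix $v$ and let $b$ be the last colour of $B_v$. Consider the period
from the moment at which $y$ enters $B_v$ to a moment at which $y=b+1$ and
$\beta_u=\bot$. It suffices to show that at its end no route register holds a
colour from $B_v$, since these colours cannot reappear while $y\notin B_v$.

Call an occurrence of a colour from $B_v$ \emph{new} if it was copied along
the route from $y$ during this period, and \emph{old} otherwise. By induction
along the route, a register that has held a new colour never holds an old one
afterwards. Fewer than $2n$ colours have old occurrences, whereas $\beta_u$
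successively holds all $2n$ colours of $B_v$. So $\beta_u$ holds a new $b$ at
some moment at which $y=b$. By then every register on the route has held a
new $b$.

Call $y$ \emph{done} once it has left $b$, and call a route register on the
route of $v$ done once it has held a new $b$ and afterwards $\bot$. We show
by induction along the route that a register becomes done only after its
predecessor, and then holds no colour from $B_v$ in the rest of the period.

Consider a register that has received a new $b$. It is offered some colour as
long as its predecessor is not done. Indeed, suppose that the predecessor is
$y$ or an $\alpha$ register. These registers form a chain fed only by $y$, so
it keeps $b$ until it is done. If the predecessor is a $\beta$ register, then
it holds some colour until it is done, and every colour it can hold is
offered to the next register on the in-tree path. So the considered register
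can be set to $\bot$ only after its predecessor is done, and from then on it
is offered no colour from $B_v$. This completes the induction.

At the end of the period $\beta_u$ is done, and hence so is the whole route.
\qed
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Let $G$ be a directed graph with $n\geq2$ nodes. Some game on $G$ admits
self-stabilization iff $G$ is strongly connected and is not a directed ring
with $n\geq4$. In this case there is such a game with the payoffs $0$ and $1$
and $\mathcal{O}(n^8)$ strategies per player that admits self-stabilization
in $\mathcal{O}(n^6)$ steps.
\end{theorem}
\begin{proof}
The condition is necessary by Note \ref{not:sc} and Theorem \ref{thm:ring}.
The rings with $n\leq3$ were dealt with in Section \ref{sec:ring}. So let $G$
be strongly connected and not a ring.

\step{Part 1: placing the two lines.}

Let $G_0$ be a minimal strongly connected spanning subgraph of $G$. If $G_0$
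is a ring, then any further edge of $G$ is a chord and Theorem
\ref{thm:chord} applies. So assume that it is not.

Every strongly connected graph with at least two nodes can be built from a
cycle by successively adding \emph{ears}, see \cite{BG09}. An ear is a path
whose end nodes, possibly equal, are already present and whose edges and
inner nodes are new. Let the last ear of $G_0$ lead from $u$ to $w$, and let
$H$ be the strongly connected graph to which it is added. By minimality the
ear has inner nodes. Let $r$ be the first of them.

Take in $H$ a simple path $\pi$ from $w$ to $u$ (a single node if $w=u$) and
an edge $u\to g$. The node $g$ is not on $\pi$. Otherwise the ear followed by
a part of $\pi$ would lead from $u$ to $g$, and the edge $u\to g$ could be
removed from $G_0$.

As the main line $r=c_0,\dots,c_m=u$ take the ear from $r$ on, followed by
$\pi$. As the side line $g=d_1,\dots,d_l=u$ take a simple path in $H$. The
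two lines share nodes, but $r$ occurs in them only as $c_0$, and $g$ only as
$d_1$. All edges used by $\mathcal{C}$ are present in $G$. Further, $N\leq2n$
and $h\leq n$, so $K\geq4N^2$ and all colours above $2n$ are ordinary.

\step{Part 2: the game.}

Each player of $\mathcal{C}$ becomes a register of the corresponding node. In
particular $u$ owns $x$ and $y$, and $r$ owns only $z$. The target of such a
register other than $z$ is the colour of its neighbour in $\mathcal{C}$,
where $d_1$ has a target only if $x$ is not a test colour. The nodes of $H$
also get the route registers. So each player has at most four registers, with
at most $K+1$ values each. All players are plain, with two exceptions.
\begin{itemize}
\item Player $g$ gets 1 whenever $x$ is a test colour. Otherwise he is paid
as a plain player.
\item Player $r$ gets 1 whenever $x$ is ordinary and $\beta_u\neq\hat y$.
Otherwise he is paid as the root of $\mathcal{C}$.
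\end{itemize}

A move of $r$ is a step of $\mathcal{C}$. Any other move sets all registers
of the mover to their targets. At most two of them belong to $\mathcal{C}$
and neither is a neighbour of the other, so the move amounts to at most two
steps of $\mathcal{C}$. Hence every improvement path projects onto a sequence
of steps of $\mathcal{C}$.

\step{Part 3: self-stabilization.}

There is no Nash equilibrium. Indeed, in one we would have $z=x$, since $g$
is not on the main line. If $x$ is a test colour, then $r$ is unhappy, as in
Note \ref{not:live}. Otherwise no register is stale, so $y=x$ and
$\beta_u=\hat y$, and $r$ is again unhappy.

By Note \ref{not:live} and Lemma \ref{lem:route}$(ii)$, a period with $R$
moves of $r$ has $\mathcal{O}(n^2(R+n))$ steps. So $r$ moves infinitely often
in every improvement path, and the projection is an improvement path of
$\mathcal{C}$. By Theorem \ref{thm:chord} it becomes regular after
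$\mathcal{O}(n^4)$ moves of $r$.

From then on, for ordinary $a$, player $r$ starts round $a+1$ only when $y=a$
and $\beta_u=\hat a$. So by Lemma \ref{lem:route}$(iii)$, after a full
sequence of the rounds $1,\dots,K$ all route registers hold $\bot$, and none
is stale as $y=K$. Up to this moment $r$ has made $\mathcal{O}(n^4)$ moves,
so there have been $\mathcal{O}(n^6)$ steps.

In each later round first the registers of $\mathcal{C}$ are updated one at a
time, as in Note \ref{not:regular}. By Lemma \ref{lem:route}$(i)$ this is
followed by the updates along at most one route, again one at a time. During
the latter $x$ is ordinary and $\beta_u\neq\hat y$. So $r$ is happy, while
the owner of the stale register is unhappy, even if it is $g$. After that
only $r$ is unhappy. Thus all joint strategies are legitimate.

Finally, $u$ and the inner nodes of the ear move in every round, and every
other node $v$ moves whenever $y$ enters $B_v$. \qed
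\end{proof}

\section{Games with unique best responses}

In the above game two players are at times indifferent between several best
responses. We now determine when this can be avoided. We need the following
part of \cite[Theorem 2.8]{MS96}. Consider the closed sequences of unilateral
deviations in a game, profitable or not, and for each of them add up the
changes in the payoffs of the deviating players. If this sum is zero for all
such sequences of length 4, then it is zero for all of them.

\begin{lemma}\label{lem:link}
Suppose that a game on $G$ with $n\geq4$ players and unique best responses
admits self-stabilization. Then $G$ has a two-way link.
\end{lemma}
\begin{proof}
Suppose otherwise. Let $s\cdot i$ result from $s$ by replacing $s_i$ with the
best response of player $i$. We consider only the steps $s\to s\cdot i$,
where $i$ is unhappy in $s$. Let $L$ be the set of joint strategies that lie
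on a cycle of such steps. It is non-empty, as there is no Nash equilibrium. A
cycle can be repeated forever, so it involves all players and consists of
legitimate joint strategies. Hence exactly one step leaves each $s\in L$, and
it leads to $L$.

Let $A$ be a set of at most three players. An \emph{$A$-path} is a maximal
sequence of steps made by players from $A$. Since $n\geq4$, it contains no
cycle and is therefore finite. If $|A|\leq2$, then its end depends only on
the strategies of the players outside $A$. Indeed, one player of $A$ has no
neighbour in $A$, so there is only one way to make all players of $A$ happy.

\step{Claim.} One can assign weights to the steps so that the steps in $L$
have the weight 1 and, for all $s$ and $|A|\leq3$, all $A$-paths from $s$
have the same end and the same total weight $w_A(s)$.

\step{Proof.} From $s\in L$ there is only one $A$-path. There are no cycles
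outside $L$, so we can treat the other joint strategies one by one, each
after all its successors. Let $U$ be the set of unhappy players in
$s\notin L$. For $i,j\in U$ put
\[
\delta_{ij}=w_{\{i,j\}}(s\cdot j)-w_{\{i,j\}}(s\cdot i).
\]
The $\{i,j\}$-paths from $s\cdot i$ and from $s\cdot j$ have the same end. If
$i,j\in A$, then we can extend them to $A$-paths by a common continuation. So
the $A$-paths from $s\cdot i$ and from $s\cdot j$ have the same end, and
\begin{equation}\label{eq:delta}
w_A(s\cdot j)-w_A(s\cdot i)=\delta_{ij}.
\end{equation}
Fix $k\in U$ and give each step $s\to s\cdot i$ the weight $\delta_{ik}$.
Applying (\ref{eq:delta}) with $A=\{i,j,k\}$ we get
$\delta_{ik}-\delta_{jk}=\delta_{ij}$. So by (\ref{eq:delta}), for every $A$
the number $\delta_{ik}+w_A(s\cdot i)$ is the same for all $i\in A\cap U$.
This proves the Claim.

\medskip
Consider now the game with the payoff functions $q_i=-w_{\{i\}}$. For
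$i\in A$ we have $w_A(s)=w_{\{i\}}(s)+w_A(s\cdot i)$. If $s$ and $s'$ differ
only in the strategy of $i$, then $s\cdot i=s'\cdot i$, and hence
\[
q_i(s')-q_i(s)=w_A(s)-w_A(s').
\]
A closed sequence of four deviations involves a set $A$ of at most two
players, so along it these differences add up to zero. By the quoted theorem
they add up to zero along every closed sequence. But along a cycle in $L$
each of them equals 1, a contradiction. \qed
\end{proof}

\begin{theorem}\label{thm:unique}
Let $G$ be a directed graph with $n\geq2$ nodes. Some game on $G$ with unique
best responses admits self-stabilization iff $G$ is strongly connected and
has a two-way link or exactly three nodes. In this case there is such a game
with the payoffs $0$ and $1$ and $\mathcal{O}(n^6)$ strategies per player
that admits self-stabilization in $\mathcal{O}(n^4)$ steps.
\end{theorem}
\begin{proof}
The condition is necessary by Note \ref{not:sc} and Lemma \ref{lem:link},
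since a strongly connected graph with two nodes is a two-way link. A strongly
connected graph with three nodes and no two-way link is a ring, for which see
Section \ref{sec:ring}.

So let $u$ and $r$ be joined by a two-way link. Introduce the route registers
for $H=G$ and a register $y$ of $u$, and give $r$ a register $z$ that holds a
colour. The target of $y$ is $z$. The target of $z$ is $y+1$ if
$\beta_u=\hat y$, and $y$ otherwise. All players are plain and have at most
three registers.

In a Nash equilibrium we would have $\beta_u=\hat y$ by Lemma
\ref{lem:route}$(i)$, so $y=z=y+1$. Hence every improvement path is infinite.
Between two changes of $z$ either $y$ or $\beta_u$ changes. So by Lemma
\ref{lem:route}$(ii)$ a period with $Y$ changes of $y$ has
$\mathcal{O}(n^2(Y+n))$ steps, and $y$ changes infinitely often.

Just after $y$ changes to $a$ we have $z=a$. So the next value of $y$ is
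$a+1$, and before it is adopted there is a moment at which $y=a$ and
$\beta_u=\hat a$. By Lemma \ref{lem:route}$(iii)$, after $\mathcal{O}(K)$
changes of $y$, so after $\mathcal{O}(n^4)$ steps, we have $y=z=1$ and all
route registers hold $\bot$. From then on, by Lemma \ref{lem:route}$(i)$,
exactly one register is stale at each moment: first $z$, then $y$, then in
turn the registers of at most one route, then again $z$. Player $u$ moves
whenever $y$ changes, and every other player $v$ moves whenever $y$ enters
$B_v$. \qed
\end{proof}

\section{Related work and discussion}

The closest work is \cite{AS18}, which supplies the model. The only games
shown there to admit self-stabilization without a scheduler have two or three
players, and the negative results concern two particular games. Theorem
\ref{thm:ring} extends the latter to all finite games on rings with at least
four nodes.

For machines that obey their programs, strongly connected networks were
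treated in \cite{Tch81} by covering the network with one closed walk. The
authors of \cite{AHOP95} reduced the number of states per machine to
$\mathcal{O}(n^2)$ and also gave protocols based on spanning trees. Letting
one node play several roles, and reaching the other nodes along trees, are
ideas from this line of work. Cleaning a path by means of a value that does
not yet occur on it, as our flush colours and blocks do, goes back to
Dijkstra's first solution and was developed into a general method in
\cite{Var00}. In these protocols a machine may use its own state to compute
the next one, which a payoff function cannot enforce.

That unique best responses correspond to reaction functions that ignore the
node's own state was pointed out in \cite{JLSW17}. This model was studied
further in \cite{DELSZ16}, where self-stabilizing counters are constructed
for synchronous bidirectional rings of odd size. The non-convergence results
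of these two papers concern fixed points and allow simultaneous moves. In
Lemma \ref{lem:link} there is no fixed point and the players move one at a
time. The induction in its proof is a weighted version of the usual proof of
Newman's lemma \cite{New42}.

Selfish agents in self-stabilizing systems also appear in \cite{DGT06},
\cite{YHT16} and \cite{RT21}. There the goal is to come to rest in a state
such as a spanning tree or a maximal independent set. In Dijkstra's problem
the players must never come to rest.

We close with some remarks on the scope of the results. Our negative proofs
use only best responses, while in our games every better response is a best
response. So both characterizations remain valid if the players always take
best responses. Our games are designed with knowledge of the whole graph,
they are not coordination or anti-coordination games, and we have not
considered simultaneous moves. Finally, Theorems \ref{thm:lower} and
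\ref{thm:main} show that $\Theta(\log n)$ bits per player are needed in the
worst case. The exact order of the number of strategies, between $n^{1/2}$
and $n^8$, remains open.

\begin{thebibliography}{99}

\bibitem{AHOP95}
D.~Alstein, J.-H. Hoepman, B.~E. Olivier, and P.~I.~A. van der Put.
Self-stabilizing mutual exclusion on directed graphs.
Technical report, CWI, Amsterdam, 1995.

\bibitem{AS18}
K.~R. Apt and E.~Shoja.
Self-stabilization through the lens of game theory.
In \emph{It's All About Coordination}, pages 21--37. Springer, 2018.
arXiv:1901.04709.

\bibitem{BG09}
J.~Bang-Jensen and G.~Gutin.
\emph{Digraphs: Theory, Algorithms and Applications}.
Springer, 2nd edition, 2009.

\bibitem{DGT06}
A.~Dasgupta, S.~Ghosh, and S.~Tixeuil.
Selfish stabilization.
In \emph{Proc.\ SSS 2006}. Springer, 2006.

\bibitem{Dij74}
E.~W. Dijkstra.
Self-stabilizing systems in spite of distributed control.
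\emph{Commun.\ ACM}, 17(11):643--644, 1974.

\bibitem{DELSZ16}
D.~Dolev, M.~Erdmann, N.~Lutz, M.~Schapira, and A.~Zair.
Stateless computation. arXiv:1611.10068, 2016.

\bibitem{JLSW17}
A.~D. Jaggard, N.~Lutz, M.~Schapira, and R.~N. Wright.
Dynamics at the boundary of game theory and distributed computing.
\emph{ACM Trans.\ Economics and Computation}, 5(3), 2017.

\bibitem{MS96}
D.~Monderer and L.~S. Shapley.
Potential games.
\emph{Games and Economic Behavior}, 14:124--143, 1996.

\bibitem{New42}
M.~H.~A. Newman.
On theories with a combinatorial definition of ``equivalence''.
\emph{Annals of Mathematics}, 43(2):223--243, 1942.

\bibitem{RT21}
A.~R. Ramtin and D.~Towsley.
A game-theoretic approach to self-stabilization with selfish agents.
arXiv:2108.07362, 2021.

\bibitem{Tch81}
M.~Tchuente.
Sur l'auto-stabilisation dans un r\'eseau d'ordinateurs.
\emph{RAIRO Informatique th\'eorique}, 15(1):47--66, 1981.

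\bibitem{Var00}
G.~Varghese.
Self-stabilization by counter flushing.
\emph{SIAM J.\ Comput.}, 30(2):486--510, 2000.

\bibitem{YHT16}
L.-H. Yen, J.-Y. Huang, and V.~Turau.
Designing self-stabilizing systems using game theory.
\emph{ACM Trans.\ Autonomous and Adaptive Systems}, 11(3), 2016.

\end{thebibliography}

\end{document}
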